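# Limits of unbiased likelihood estimation for Wright-Fisher diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo likelihood methods based on exact simulation reweight one simulated path for all parameter values at once, and require a continuously differentiable selection function. We determine how far this requirement can be relaxed. For scalar Wright-Fisher diffusions with mutation rates in $(0,1)$ and a compact family of selection functions, a continuous and uniformly consistent reweighting estimator exists if and only if an explicit Gaussian process indexed by the family has continuous paths. On Hölder balls the critical exponent is $1/2$. When the condition holds, a finite expected number of points of a neutral bridge suffices, but no Hölder condition of order below one guarantees finite variance as well. For the same mutation rates, we show that the consistency results of García-Pareja and Nobile fail under their stated assumptions, and that our estimator restores them. For coupled diffusions with general fitness potentials, the critical exponent is $1$.

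## 1 Introduction

Allele frequencies change continuously but are recorded at a few instants, and the likelihood of such records rarely has a closed form. Exact simulation replaces it by an unbiased random function of the parameter. Maximizing an average of these functions is justified when the averages converge uniformly. We ask for which models this can be arranged.

We consider the scalar Wright-Fisher diffusion
$$
dX_t=[\alpha(X_t)+\sigma^2(X_t)\eta_\vartheta(X_t)]\,dt+\sigma(X_t)\,dB_t,
$$
where $\sigma^2(z)=z(1-z)$ and $\alpha(z)=\frac12(\theta_a-(\theta_a+\theta_A)z)$. The mutation rates $\theta_a,\theta_A$ are known, and the selection function $\eta_\vartheta$ depends on a parameter in a compact set $\Theta$.

García-Pareja and Nobile [8] combine the Simultaneous Acceptance Method (SAM) of [3, 4] with the exact neutral bridges of [11]. They state that their Monte Carlo likelihood converges uniformly and that its maximizers converge to the maximum likelihood estimator (MLE). Their estimator evaluates $\eta_\vartheta'$ at simulated points, so it excludes, for instance, selection that switches at an unknown frequency.

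We study all *properly weighted* estimators, that is, those that correctly reweight a random path whose law does not depend on $\vartheta$. For $0<\theta_a,\theta_A<1$, which includes the range used in the examples of [8], we prove the following.

- A continuous, uniformly consistent estimator in this class exists exactly when the Gaussian process
$$\vartheta\mapsto\int_0^1\eta_\vartheta(z)\,z^{\theta_a/2}(1-z)^{\theta_A/2}\,dB_z$$
has a continuous version (Theorem 1). This covers bounded monotone selection functions and Hölder balls of exponent above $1/2$. At exponent $1/2$, every estimator in the class fails.
- There is a family satisfying all assumptions of [8] for which the SAM maximizers converge to neutrality on every data set with a given spacing (Theorem 2). The estimator of Theorem 1 is consistent under those assumptions.
- There is a selection function, Hölder of every order below one, for which no properly weighted estimator has both finite variance and a finite expected number of queries to a neutral bridge (Theorem 3).

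For two or more loci with general fitness potentials and any positive mutation rates, the critical exponent for uniform consistency is $1$ (Theorem 4).

Exact methods for Wright-Fisher models [7, 11, 20] work with differentiable selection. Exact simulation with a discontinuous drift is treated in [17], for a discontinuity at a given location. The closest result to Theorem 1 that we know is that of van der Vaart and van Zanten [24], who characterize the long-time Donsker property of a scalar diffusion by the existence of its Gaussian limit. From them we take the idea of combining a bound on local time with majorizing measures. At a fixed horizon there is no Gaussian limit, so necessity needs a separate argument. Ours uses the Ray-Knight theorem, in the spirit of Marcus and Rosen [14].

Our construction uses the randomized telescoping of [15, 19]. Theorem 3 uses unobserved bridges, as do lower bounds for strong approximation [1, 16]. A related instability of multivariate likelihood estimators is studied in [5]. Our lower bounds do not address methods that are not properly weighted, such as those built on parametrix expansions [2, 6] or on series for the transition function [21].

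Section 2 sets up the problem, and Section 3 proves the characterization. Section 4 contains the examples, Section 5 treats coupled diffusions, and Section 6 concludes.

## 2 Estimation approach

In Sections 2–4 we assume $0<\theta_a,\theta_A<1$. The likelihood is a product over transitions, so we fix one, from $x\in(0,1)$ to $y\in(0,1)$ in time $t$. We write $P_x$ for the neutral law and $p=p(x,y;t)$ for its transition density. The law of the neutral bridge $\omega$ is $\mathbb P$, with expectation $\mathbb E$. Positive constants $c,C$ may change from line to line.

Put
$$
w(z)=z^{\theta_a}(1-z)^{\theta_A},\qquad S(z)=\int_0^z\frac{dv}{w(v)},\qquad R=S(1)<\infty .
$$
Let $H=L^2([0,1],w\,dz)$, with norm $\|\cdot\|$. By Cauchy-Schwarz, $\int_0^1|\eta|\le\sqrt R\,\|\eta\|$. For $\eta\in H$ and finite $T\subset H$ define
$$
Z(\eta)=\int_0^1\eta\sqrt w\,dB,\qquad g(T)=E\max_{\eta\in T}|Z(\eta)|,\qquad \rho(T)=\max_{\eta\in T}\|\eta\|.
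$$
Then $\rho(T)\le\sqrt{\pi/2}\,g(T)$. For infinite $T$, $g(T)$ is the supremum over finite subsets.

We use the following standard facts.

**(F1)** For all positive mutation rates, the neutral transition density relative to the stationary law is symmetric, strictly positive and jointly continuous on $(0,\infty)\times[0,1]^2$ [9]. Hence $c\le d\mathbb P/dP_x\le C$ on $\mathcal F_{t/2}$, uniformly in $x,y\in[0,1]$ and locally uniformly in $t>0$. The time reversal of the bridge is the bridge from $y$ to $x$.

**(F2)** Under $P_x$, $S(X)$ is a time change of reflecting Brownian motion on $[0,R]$ [10]. Its local time $\ell_s(z)$ at level $S(z)$ is jointly continuous, and
$$
\int_0^sf(X_r)\,dr=\int_0^1f(z)\,\ell_s(z)\frac{w(z)}{\sigma^2(z)}\,dz. \tag{1}
$$
By the Ray-Knight theorem [18, Ch. XI], the local time accumulated from $1$ until hitting $0$, as a function of $u=S(z)$, has the law of $\beta_1(u)^2+\beta_2(u)^2$. Here $\beta_1,\beta_2$ are independent standard Brownian motions. We write $\ell^*_s=\max_z\ell_s(z)$.

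**(F3)** For finite $T$, the Gaussian Poincaré inequality gives $\operatorname{Var}(\max_T|Z|)\le\rho(T)^2$. Further, let $V$ be a process on $T\cup\{0\}$ with $V(0)=0$ and
$$P(|V(\xi)-V(\xi')|>v)\le2\exp\{-v^2/(2\|\xi-\xi'\|^2)\}.$$
Generic chaining and the majorizing measure theorem [22, Ch. 2] give $E\exp\{\max_T|V|^2/(K_0g(T))^2\}\le2$, with $K_0$ universal.

For $\eta\in C^1[0,1]$ let $\phi=\frac12[\sigma^2(\eta^2+\eta')+2\eta\alpha]$. By Girsanov's theorem [8, Lemma 1], the likelihood contribution is $p\,\mathbb E W(\eta)$, where
$$W(\eta)=\exp\Big\{\int_x^y\eta-\int_0^t\phi(\omega_s)\,ds\Big\}.$$
Since $w'=2\alpha w/\sigma^2$, formula (1) gives
$$
\log W(\eta)=\int_x^y\eta-\frac12\int_0^1\eta^2w\,\ell_t\,dz+G(\eta),\qquad G(\eta)=-\frac12\int_0^1(\eta w)'\ell_t\,dz. \tag{2}
$$
For every path, the first two terms are continuous functions of $\eta\in H$. All the difficulty lies in $G$. We write $G_I$ for the same functional of the local time accumulated during a time interval $I$.

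**Lemma 1.** *For all $\lambda,t>0$, $\sup_xE_x\exp(\lambda\ell^*_t)<\infty$.*

*Proof.* Let $\tau=\inf\{s:\ell_s^*\ge1\}$ and $q(v)=\sup_xE_xe^{-v\tau}$. Restarting at $\tau$ repeatedly gives $P_x(\ell^*_t>k)\le e^{vt}q(v)^k$ for integers $k\geq1$. It suffices to show that $q(v)\to0$ as $v\to\infty$.

Realize the reflecting motions from all starting points $u$ as $F(u+b)$, where $b$ is one Brownian motion and $F$ folds $\mathbb R$ onto $[0,R]$. Choose a random $r>0$ such that, up to time $r$, $b$ has range less than $R$ and local times less than $1/2$. Every folded path then has local times less than $1$ at time $r$. Thus
$$\tau\ge\int_0^rm(F(u+b_s))\,ds,$$
where $m$, the density of the time change, is integrable and positive on $(0,R)$. This integral is a convolution with the continuous local time of $b$, so it is positive and continuous in $u$. Hence $\inf_u\tau>0$ a.s., and $q(v)\to0$. ∎

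**Lemma 2.** *For every $\lambda>0$ there is $C_\lambda$ such that, for every finite $T\subset C^1[0,1]$ with $g(T)>0$,*
$$\mathbb E\exp\{\lambda\max_T|G|/g(T)\}\le C_\lambda .$$
*The constant is uniform in $x,y\in[0,1]$ and locally uniform in $t>0$.*

*Proof.* Time reversal does not change local times. By (F1) and Cauchy-Schwarz, it is therefore enough to treat $G_{[0,t/2]}$ under $P_x$. By Itô's formula,
$$Y_s(\eta)=\int_x^{X_s}\eta+G_{[0,s]}(\eta)$$
is a continuous martingale, linear in $\eta$, with bracket $\int\eta^2w\ell_s\,dz\le\ell^*_s\|\eta\|^2$. Its first term is at most $\sqrt R\rho(T)\le Cg(T)$ in absolute value, so we need only bound $Y_{t/2}$.

Stop $Y$ when $\ell^*$ reaches $k$, evaluate it at $t/2$, and divide by $\sqrt k$. The exponential martingale inequality shows that (F3) applies to the resulting process. Splitting over the events $\{k-1\le\ell^*_{t/2}<k\}$ and using Cauchy-Schwarz gives
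$$
E_x\exp\{\lambda\max_T|Y_{t/2}|/g(T)\}\le\sqrt2\sum_{k\ge1}P_x(\ell^*_{t/2}\ge k-1)^{1/2}e^{K_0^2\lambda^2k/2}.
$$
The series is bounded uniformly in $x$ by Lemma 1. ∎

Taking $T$ to be a singleton shows that $G$ extends to a bounded linear map $H\to L^2(\mathbb P)$. By Fatou's lemma, Lemma 2 then holds for all finite $T\subset H$. Thus (2) defines $W(\eta)>0$ for every $\eta\in H$, continuously as a map into $L^1(\mathbb P)$.

The diffusion with selection $\eta\in H$ is defined by its Girsanov density, for which Lemma 1 gives Novikov's condition. Approximating $\eta$ by polynomials and using Scheffé's lemma shows that $p\,\mathbb EW(\eta)$ is still a version of its transition density.

From now on $\Theta$ is a compact metric space, $\vartheta\mapsto\eta_\vartheta$ is continuous into $H$, and $L(\vartheta)=p\,\mathbb EW(\eta_\vartheta)$.

**Definition.** Let $\Lambda$ be a random element whose law does not depend on $\vartheta$. An integrable estimator $L(\Lambda,\vartheta)$ is *properly weighted* if there is a random path $\omega$ on the same probability space such that
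$$
E[L(\Lambda,\vartheta)F(\omega)]=p\,\mathbb E[W(\eta_\vartheta)F] \tag{3}
$$
for every $\vartheta$ and every bounded measurable $F$. It is a *skeleton estimator* if, in addition, $\omega\sim\mathbb P$ and the estimator is computed from independent auxiliary randomness and a finite number $K$ of values of $\omega$, at times that may be chosen adaptively.

Proper weighting is the usual notion from importance sampling [13]. It implies unbiasedness, allows any law for $\omega$, and allows negative values. SAM is a skeleton estimator.

Let $L_N(\vartheta)=N^{-1}\sum_{j\le N}L(\Lambda^j,\vartheta)$ for independent copies $\Lambda^j$. We call the estimator *continuous* if $L(\Lambda,\cdot)\in C(\Theta)$ a.s., and *uniformly consistent* if $\sup_\Theta|L_N-L|\to0$ a.s.

**Lemma 3.** *For a properly weighted estimator and a countable $D\subset\Theta$,*
$$E\sup_D|L(\Lambda,\cdot)|\ge p\,\mathbb E\sup_{\vartheta\in D}W(\eta_\vartheta).$$
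*If the left side is infinite, then $\limsup_N\sup_D|L_N|=\infty$ a.s.*

*Proof.* For finite $D$, partition path space according to which $\vartheta$ maximizes $W(\eta_\vartheta)$, apply (3) to each indicator, and sum. Monotone convergence gives the countable case.

If the mean is infinite, the Borel-Cantelli lemma shows that $N^{-1}\sup_D|L(\Lambda^N,\cdot)|$ is a.s. unbounded. The claim follows from $N^{-1}L(\Lambda^N,\cdot)=L_N-(1-N^{-1})L_{N-1}$. ∎

## 3 Unbiased Monte Carlo estimators

The condition that governs uniform consistency is

**(G)** the Gaussian process $\vartheta\mapsto Z(\eta_\vartheta)$ has a continuous version.

We first prove a converse to Lemma 2, and then construct an estimator under (G).

### 3.1 A lower bound for the weights of neutral bridges

**Lemma 4.** *There are $c_0,C>0$, depending only on $\theta_a,\theta_A,x,y,t$, such that for every finite $T\subset H$ and $a\ge0$,*
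$$
\mathbb P(\max_T|G|>a)<c_0\quad\Longrightarrow\quad g(T)\le C(a+\rho(T)).
$$

*Proof.* By approximation, with an arbitrarily small increase of $a$, we may assume $T\subset C^1[0,1]$. Write $\rho=\rho(T)$.

*Step 1: isolating a crossing.* Let $\tau_1$ be the hitting time of $1$, let $\tau$ be the next hitting time of $0$, and put $\mathcal E=\{\tau<t/2\}$. By (1) and the Ray-Knight theorem, a crossing of $[0,1]$ in either direction takes arbitrarily little time with positive probability. So $P_x(\mathcal E)>0$, and $q=\mathbb P(\mathcal E)>0$ by (F1). Take $c_0\le q/4$.

On $\mathcal E$, given $\mathcal F_\tau$, the remaining path is a neutral bridge of duration between $t/2$ and $t$. Lemma 2 gives $C_1$ such that, on $\mathcal E$ and for each $\xi\in T$,
$$\mathbb P(|G_{[\tau,t]}(\xi)|\le C_1\rho\mid\mathcal F_\tau)\ge1/2 .$$
Apply this to the $\mathcal F_\tau$-measurable $\xi$ that maximizes $|G_{[0,\tau]}|$. With $a'=a+C_1\rho$, we obtain
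$$\mathbb P(\mathcal E,\ \max_T|G_{[0,\tau]}|>a')\le2c_0\le q/2 .$$
The complementary part of $\mathcal E$ has probability at least $q/2$ and belongs to $\mathcal F_{t/2}$. By (F1),
$$P_x(\max_T|G_{[0,\tau]}|\le a')\ge p_0>0,$$
where $p_0$ does not depend on $T$ or $a$.

*Step 2: extracting a Gaussian process.* Put $h_\xi=(\xi w)\circ S^{-1}$. This function has bounded variation, vanishes at $0$ and $R$, and satisfies $\int_0^Rh_\xi^2\,du=\|\xi\|^2$. Condition on $\mathcal F_{\tau_1}$ and use (F2). There are then deterministic numbers $b_\xi$ such that
$$
\max_{\xi\in T}\Big|b_\xi-\frac12\int_0^R(\beta_1^2+\beta_2^2)\,dh_\xi\Big|\le a' \tag{4}
$$
with probability at least $p_0$.

Now resample the endpoint $\beta_1(R)$, keeping $\beta_2$ and the bridge $\beta_1(u)-u\beta_1(R)/R$ fixed. This produces a Brownian motion $\tilde\beta_1(u)=\beta_1(u)-\Delta u$ with $\Delta\sim N(0,2/R)$. By conditional independence and Jensen's inequality, (4) holds for both $\beta_1$ and $\tilde\beta_1$ with probability at least $p_0^2$. Integration by parts gives
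$$
-\frac12\int_0^R(\beta_1^2-\tilde\beta_1^2)\,dh_\xi=\Delta\Big[\int_0^Ru\,h_\xi\,d\beta_1+\int_0^Rh_\xi\tilde\beta_1\,du\Big].
$$
Choose $C_2$ so that $|\Delta|\ge1/C_2$ and $\int_0^R\tilde\beta_1^2\le C_2^2$, except with probability $p_0^2/2$. Then, with probability at least $p_0^2/2$,
$$\max_T\Big|\int_0^Ru\,h_\xi\,d\beta_1\Big|\le C_2(2a'+\rho).$$
These integrals have the joint law of $(Z(S\xi))_{\xi\in T}$. Chebyshev's inequality and the variance bound in (F3) yield $E\max_T|Z(S\xi)|\le C(a+\rho)$.

*Step 3: the opposite crossing.* Exchange the two boundaries, decreasing $c_0$ if necessary. This gives $E\max_T|Z((R-S)\xi)|\le C(a+\rho)$. The lemma follows because $RZ(\xi)=Z(S\xi)+Z((R-S)\xi)$. ∎

### 3.2 Construction of the estimator

Assume (G). Let $e_0,e_1,\dots$ be the orthonormal Jacobi polynomials of $H$, and let $\Pi_m$ be the projection onto polynomials of degree at most $m$. By compactness,
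$$\rho_m:=\sup_\Theta\|\eta_\vartheta-\Pi_m\eta_\vartheta\|\to0.$$

The continuous version of $Z(\eta_\cdot)$ is an integrable random element of $C(\Theta)$ by Fernique's theorem. Its conditional expectation given $Z(e_0),\dots,Z(e_m)$ is $Z(\Pi_m\eta_\cdot)$. Martingale convergence in $C(\Theta)$ [12] therefore gives
$$
g(\{\eta_\vartheta-\Pi_m\eta_\vartheta:\vartheta\in\Theta\})\to0. \tag{5}
$$

By Lemma 2 and (5), the continuous processes $G(\Pi_m\eta_\cdot)$ form a Cauchy sequence in $L^2(\mathbb P;C(\Theta))$. Their suprema have exponential moments of every order, bounded in $m$. The other terms of (2) converge in the same space, by Lemma 1 and (F1). Since $W(\eta)\le\exp\{\sqrt R\|\eta\|+|G(\eta)|\}$ and $|e^u-e^v|\le|u-v|(e^u+e^v)$, the process $W(\eta_\cdot)$ has a continuous version, and
$$
\mathbb E\sup_\Theta|W(\Pi_m\eta_\vartheta)-W(\eta_\vartheta)|\to0. \tag{6}
$$

Let $\phi_m(z;\vartheta)$ be the function $\phi$ associated with $\Pi_m\eta_\vartheta$. It is jointly continuous, so it is bounded by some $c_m$. For a Poisson process $\{t_i\}$ of rate $r$ on $[0,t]$, independent of $\omega$, the Poisson estimator of [4] is
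$$
U_{m,r}(\vartheta)=\exp\Big\{\int_x^y\Pi_m\eta_\vartheta\Big\}\prod_i\Big(1-\frac{\phi_m(\omega_{t_i};\vartheta)}r\Big).
$$

As $r\to\infty$, $r^{-1}\sum_i\phi_m(\omega_{t_i};\vartheta)$ converges in probability to $\int_0^t\phi_m(\omega_s;\vartheta)\,ds$. The convergence is uniform in $\vartheta$ by equicontinuity. Hence $U_{m,r}\to W(\Pi_m\eta_\cdot)$ uniformly, in probability. Also
$$E\sup_\Theta U_{m,r}^2\le C\exp\{t(2c_m+c_m^2/r)\},$$
so the convergence holds in mean.

By (6), we can therefore choose $m_j,r_j$ such that $U_j=U_{m_j,r_j}$ satisfies
$$
E\sup_\Theta|U_j(\vartheta)-W(\eta_\vartheta)|\le2^{-j},\qquad j\ge0. \tag{7}
$$
Take $1=q_0\ge q_1\ge\dots>0$ with $q_j\to0$ and $\sum_jq_jr_j<\infty$. Draw an independent level $J$ with $P(J\ge j)=q_j$. Let $\hat p$ be the positive unbiased estimator of $p$ from [8, Sect. 3.2], also drawn independently. Using one bridge $\omega$ for all levels, set
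$$
L(\Lambda,\vartheta)=\hat p\,\Big[U_0(\vartheta)+\sum_{j=1}^J\frac{U_j(\vartheta)-U_{j-1}(\vartheta)}{q_j}\Big]. \tag{8}
$$
This uses finitely many Jacobi coefficients of $\eta_\vartheta$, and no derivative of $\eta_\vartheta$.

### 3.3 Theoretical guarantees

**Theorem 1.** *Let $0<\theta_a,\theta_A<1$, let $\Theta$ be a compact metric space, and let $\vartheta\mapsto\eta_\vartheta$ be continuous into $H$. For any $x,y\in(0,1)$ and $t>0$, the following are equivalent.*

1. *Condition (G) holds.*
2. *There is a continuous, uniformly consistent skeleton estimator with $EK<\infty$.*
3. *There is a continuous, uniformly consistent, properly weighted estimator.*
4. *The process $\vartheta\mapsto W(\eta_\vartheta)$ has a continuous version under $\mathbb P$.*

*If these conditions fail, every continuous properly weighted estimator has $\limsup_N\sup_\Theta|L_N|=\infty$ a.s.*

*Proof.* $1\Rightarrow2$. The estimator (8) is continuous and uses $t\sum_jq_jr_j<\infty$ points on average. By (7), its supremum is integrable. Taking expectations term by term gives
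$$E[L(\Lambda,\vartheta)\mid\omega]=p\lim_jE[U_j(\vartheta)\mid\omega]=pW(\eta_\vartheta),$$
which is (3). Uniform consistency follows from the strong law of large numbers for integrable random elements of the separable Banach space $C(\Theta)$ [12].

$2\Rightarrow3$ is immediate.

$3\Rightarrow4$. We assume only that $\sup_\Theta|L_N|$ stays bounded with positive probability, which will also prove the last assertion. By Lemma 3 with $D$ dense, $L(\Lambda,\cdot)$ is integrable in $C(\Theta)$. So $\Psi=E[L(\Lambda,\cdot)\mid\omega]$ takes values in $C(\Theta)$.

Let $Q$ be the law of $\omega$. By (3), $\Psi(\vartheta)\,dQ=pW(\eta_\vartheta)\,d\mathbb P$. Since $W>0$, we have $\mathbb P\ll Q$. Then $\Psi/(p\,d\mathbb P/dQ)$ is a continuous version of $W(\eta_\cdot)$ under $\mathbb P$.

$4\Rightarrow1$. Fix $\vartheta_0$. The continuous version is a.s. positive at $\vartheta_0$, so its logarithm is a.s. continuous there. By (2), for each $\varepsilon>0$ there is a neighbourhood $O$ of $\vartheta_0$ such that every finite $T\subset\{\eta_\vartheta-\eta_{\vartheta_0}:\vartheta\in O\}$ has $\rho(T)\le\varepsilon$ and $\mathbb P(\max_T|G|>\varepsilon)<c_0$. Lemma 4 gives
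$$g(\{\eta_\vartheta-\eta_{\vartheta_0}:\vartheta\in O\})\le2C\varepsilon .$$

Cover $\Theta$ by finitely many such neighbourhoods, say $k$. By Jensen's inequality, an orthogonal projection does not increase $g$. Thus the maximum of $|Z(\eta_\vartheta-\Pi_m\eta_\vartheta)|$ over a finite subset of one neighbourhood has mean at most $2C\varepsilon+\rho_m$. By (F3), its standard deviation is at most $\rho_m$. Consequently
$$g(\{\eta_\vartheta-\Pi_m\eta_\vartheta:\vartheta\in\Theta\})\le2C\varepsilon+(k+1)\rho_m .$$
Letting $m\to\infty$ and then $\varepsilon\to0$ proves (5). The continuous processes $Z(\Pi_m\eta_\cdot)$ are therefore Cauchy in $L^1(C(\Theta))$, and their limit is a continuous version of $Z(\eta_\cdot)$. ∎

For data with $n$ transitions, let $\mathcal L^n$ and $\mathcal L^n_N$ be the products of the true and the estimated contributions.

**Corollary 1.** *Under (G), if $\mathcal L^n$ has a unique maximizer, then any maximizers of the Monte Carlo likelihood $\mathcal L^n_N$ built from (8) converge to it a.s.*

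*Proof.* Each factor converges uniformly to a continuous function on the compact set $\Theta$. Hence so does the product, and every limit point of the maximizers maximizes $\mathcal L^n$. ∎

## 4 Examples

### 4.1 Rough selection functions

**Corollary 2.** *Condition (G) holds for the monotone functions $[0,1]\to[-1,1]$, and for the unit ball of the Hölder space $C^\beta[0,1]$ when $1/2<\beta\le1$. When $0<\beta\le1/2$, the ball has a countable subset $D$ on which every properly weighted estimator, continuous or not, satisfies $\limsup_N\sup_D|L_N|=\infty$ a.s.*

*Proof.* These sets are compact in $H$. Their log covering numbers are $O(\varepsilon^{-1})$ and $O(\varepsilon^{-1/\beta})$ respectively [23, Sect. 2.7]. Dudley's theorem [12] gives (G) when the square root of the log covering number is integrable at $0$, which proves the first claim.

For the second, fix a smooth $\psi\ne0$ supported in $(0,1)$. Let $D$ consist of all functions
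$$
\eta(z)=c\,w(z)^{-1/2}\sum_{j=2}^{m}\sum_ks_{jk}2^{-j/2}\psi(2^jz-k),\qquad m\ge2,\quad s_{jk}=\pm1,
$$
where $k$ runs over the $2^{j-1}$ dyadic intervals of length $2^{-j}$ in $[\frac14,\frac34]$. Since $\sum_j\min(2^{-j/2},2^{j/2}\delta)\le C\sqrt\delta$, the set $D$ lies in the unit ball of $C^{1/2}$ for small $c$.

Choosing the signs to match the stochastic integrals shows that each level $j$ adds a fixed positive amount to $E\max Z$. Thus $g(D)=\infty$. As $D=-D$ is bounded, Lemma 4 gives $\mathbb P(\sup_DG=\infty)\ge c_0$. Now apply (2) and Lemma 3. ∎

### 4.2 Failure of the Simultaneous Acceptance Method

Assumptions 1–4 of [8] require the following.

1. Each $\eta_\vartheta$ belongs to $C^1[0,1]$.
2. For each $z$, $\eta_\vartheta(z)$ is continuous in $\vartheta$.
3. There are continuous bounds $\phi^-(\vartheta)\le\phi(z;\vartheta)\le\phi^+(\vartheta)$.
4. For each $z$, $\int_0^z\eta_\vartheta$ is continuous in $\vartheta$.

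The proof of Corollary 1 in [8] infers that $\phi(z;\cdot)$ is continuous, but $\eta'_\vartheta(z)$ need not be. Adding that hypothesis repairs the step, and the polynomial examples of [8] satisfy it. Without it, the conclusions are false.

With constant bounds $\pm\bar\phi$ and Poisson rate $r\ge2\bar\phi$, the estimator of [8] is
$$
\hat p\,\exp\Big\{\int_x^y\eta_\vartheta+t\bar\phi\Big\}\prod_i\Big(1-\frac{\phi(\omega_{t_i};\vartheta)+\bar\phi}{r}\Big). \tag{9}
$$
Let $f$ be smooth and $1$-periodic, with $|f|,|f'|\le1$ and $f'=-1$ on some interval. For $\kappa>0$ set
$$
\eta_\vartheta(z)=\begin{cases}\vartheta/2,&-1\le\vartheta\le0,\\(\vartheta+\vartheta^{3/2})f(\kappa z/\vartheta),&0<\vartheta\le1.\end{cases} \tag{10}
$$
This family satisfies Assumptions 1–4 with $\bar\phi=\kappa+2$, and all factors in (9) are positive.

**Theorem 2.** *For $0<\theta_a,\theta_A<1$ and $t>0$ there is $\kappa$ with the following property. Let $\Theta=[a,b]$ with $-1\le a\le0<b\le1$, and take any data in $(0,1)$ with spacing $t$. Almost surely, the Monte Carlo likelihood built from (9) and (10) does not converge uniformly to $\mathcal L^n$, it has maximizers for all large $N$, and these converge to $0$. For some such data and $\Theta$, the MLE is unique and nonzero.*

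*Proof.* Put $\phi_*=-\kappa\sigma^2/2$. By (F1), $\mathbb E\int_0^t\sigma^2(\omega_s)\,ds\ge c$, uniformly in the endpoints. Since $|\eta_\vartheta|\le2$, Lemma 2 gives $\mathbb EW(\eta_\vartheta)\le C$, uniformly in the endpoints, $\vartheta$ and $\kappa$. By Jensen's inequality we can fix $\kappa$ so large that
$$
\mathbb E\exp\Big\{-\int_0^t\phi_*(\omega_s)\,ds\Big\}\ge2\sup_\vartheta\mathbb EW(\eta_\vartheta)\quad\text{for all }x,y. \tag{11}
$$
Let $\mathcal L_N^*$ be the Monte Carlo likelihood obtained from (9) by replacing $\phi$ with $\phi_*$ and $\int_x^y\eta_\vartheta$ with $0$. By the strong law and (11),
$$\lim_N\mathcal L^*_N\ge2\max_\Theta\mathcal L^n\quad\text{a.s.}$$

Fix $N$ large enough that at least one bridge value has been sampled, and list the sampled values as $z_1,\dots,z_d$. They have a joint density, so a.s. they lie in $(0,1)$ and are linearly independent over $\mathbb Q$. As $\vartheta\downarrow0$, uniformly in $z$,
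$$\phi(z;\vartheta)=\tfrac\kappa2(1+\sqrt\vartheta)\,\sigma^2(z)f'(\kappa z/\vartheta)+O(\vartheta).$$
Since $f'\ge-1$ and $\phi_*\le0$, both $\mathcal L^n_N(0)$ and $\limsup_{\vartheta\to0}\mathcal L^n_N(\vartheta)$ are at most $\mathcal L^*_N$.

By Kronecker's theorem, there are arbitrarily small $\vartheta>0$ with $f'(\kappa z_i/\vartheta)=-1$ for all $i$. At these values $\phi(z_i;\vartheta)=(1+\sqrt\vartheta)\phi_*(z_i)+O(\vartheta)$, and hence
$$\mathcal L^n_N(\vartheta)=\mathcal L^*_N+c_N\sqrt\vartheta+O(\vartheta),\qquad c_N>0 .$$
So $\sup_\Theta\mathcal L^n_N>\mathcal L^*_N$, and uniform convergence fails. The supremum is attained, because $\mathcal L^n_N$ is continuous away from $0$.

For each $\delta>0$, the estimator (9) is continuous on the compact set $\Theta\setminus(0,\delta)$ and bounded by a multiple of $\hat p$. It therefore converges uniformly there. The maximizers must eventually lie in $(0,\delta)$.

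Finally, $\vartheta=-1$ and $\vartheta=0$ have different stationary laws, and hence different transition kernels. So some single transition has $L(-1)>L(0)$. Let $a<0$ be the largest maximizer of $L$ on $[-1,0]$. By continuity, $a$ is the unique maximizer on $[a,b]$ for small $b>0$. ∎

Thus Corollaries 1 and 2 of [8] fail as stated. Their conclusions can be recovered by changing the estimator.

**Corollary 3.** *If $0<\theta_a,\theta_A<1$, Assumptions 1–4 imply that $\vartheta\mapsto\eta_\vartheta$ is continuous into $H$ and satisfies (G). Hence (8) is uniformly consistent, and Corollary 1 applies.*

*Proof.* By compactness, $|\phi|\le\bar\phi$ for a constant $\bar\phi$. The function $h_\vartheta=\eta_\vartheta w$ vanishes at $0$ and $1$ and solves
$$h_\vartheta'=2\phi w/\sigma^2-h_\vartheta^2/w.$$
Integrating $h_\vartheta'\le2\bar\phi w/\sigma^2$ from either end gives $|h_\vartheta|\le C$. Therefore $\eta_\vartheta^2w\le C^2/w$ and $|h_\vartheta'|\le2\bar\phi w/\sigma^2+C^2/w$. Both bounds are integrable.

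The first bound and Assumption 2 give continuity into $H$. The second bounds the variation of $h_\vartheta$ uniformly. By Helly's theorem, $-\int_0^1\beta_1(S(z))\,dh_\vartheta(z)$ is continuous in $\vartheta$ for every Brownian path $\beta_1$. This process has the same covariance as $Z(\eta_\vartheta)$. ∎

### 4.3 Variance below Lipschitz regularity

For a Lipschitz $\eta$, the function $\phi$ is bounded, and the formula for $W$ in terms of $\phi$ persists by mollification. Then (9), with $p$ in place of $\hat p$, is a bounded skeleton estimator with $EK<\infty$. This cannot be extended to any Hölder class of lower order, even for a single parameter value.

**Theorem 3.** *Let $0<\theta_a,\theta_A<1$. There is a function $\eta$, Hölder continuous of every order below one, such that for all $x,y\in(0,1)$ and $t>0$, every skeleton estimator has $EK=\infty$ or infinite variance.*

*Proof.* Let $\zeta(z)=2\arcsin\sqrt z$, so that $\zeta'=1/\sigma$. Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Put
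$$\eta=\sum_{j\ge1}\frac{j!}{\nu_j}\,\frac{\chi\sin(\nu_j\zeta)}{\sigma},\qquad\nu_j=2^{3^j}.$$
The $j$th term has $C^\beta$ norm $O(j!\,\nu_j^{\beta-1})$, which is summable for each $\beta<1$.

Write $\nu=\nu_j$, and let $\eta_j$ be the $j$th partial sum, with associated function $\phi_j$. Differentiation, formula (2) and Lemma 2 give
$$
\phi_j=\frac{j!}2\,[\chi\cos(\nu\zeta)+O(1/j)],\qquad \log W(\eta)-\log W(\eta_j)=O_{\mathbb P}(\nu^{-1}), \tag{12}
$$
where the first estimate is uniform on $[0,1]$.

*Step 1: fluctuations within cells.* Place $n_j=\lfloor t\nu^2/4\rfloor$ consecutive cells of length $\nu^{-2}$ in $[t/4,t/2]$. For a cell $I$, let
$$V_I=\nu^2\int_I\chi(\omega_s)\cos(\nu\zeta(\omega_s))\,ds\in[-1,1],$$
and let $v_I$ be its conditional variance given the values of $\omega$ at the ends of $I$. We claim that $\mathbb Ev_I\ge\delta>0$ for all cells and all large $j$.

Start the neutral process at $z\in[\frac13,\frac23]$. While it stays in $[\frac14,\frac34]$, the process $\nu(\zeta(X_{r/\nu^2})-\zeta(z))$, $r\le1$, is a Brownian motion with drift $O(1/\nu)$. By Girsanov's theorem it converges to Brownian motion in total variation, uniformly in $z$.

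An expected conditional variance is a minimal mean squared prediction error. For variables bounded by one, it therefore changes by at most a constant times the total variation distance. For Brownian motion the relevant quantity is
$$E\operatorname{Var}\Big(\int_0^1\cos(u+B_r)\,dr\ \Big|\ B_1\Big),\qquad u=\nu\zeta(z).$$
It is continuous and periodic in $u$, and positive because Brownian bridges have full support. By (F1), each cell starts in $[\frac13,\frac23]$ with $P_x$-probability bounded below, and $d\mathbb P/dP_x\ge c$ on $\mathcal F_{t/2}$. The conditional law of a cell given its ends is the same under both measures. This proves the claim.

Since $v_I\le1$, it follows that $\sum_Iv_I\ge\delta n_j/2$ with probability at least $\delta/2$.

*Step 2: an accurate prediction.* Suppose that a skeleton estimator has finite variance and $EK<\infty$. Run it $\lfloor\varepsilon\nu^2\rfloor$ times on the same path, with independent auxiliary randomness, and let $\bar L$ be the average. By (3), $E(\bar L-pW(\eta))^2=O(\nu^{-2})$. Hence $\bar L>0$ with probability tending to one, and (12) gives
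$$
\log(\bar L/p)-\log W(\eta_j)=O_P(\nu^{-1}). \tag{13}
$$
Fix $\varepsilon$ so small that, by Markov's inequality, more than $\delta n_j/4$ queries occur with probability at most $\delta/4$. With probability at least $\delta/4$, the cells with no query in their interior then have $\sum v_I\ge\delta n_j/4$.

*Step 3: the contradiction.* Condition on the auxiliary randomness, the set of unqueried cells, and the path outside their interiors. This fixes $\bar L$. The unqueried cells remain independent neutral bridges, because the event that a given set of cells is exactly the unqueried set does not depend on their interiors.

By (12), $\log W(\eta_j)$ is now a constant minus $j!/(2\nu^2)$ times a sum of independent bounded variables $V_I+O(1/j)$. On the event from Step 2, this sum has variance at least $c\nu^2$. The Berry-Esseen theorem bounds its probability of lying in any interval of length $\lambda$ by $C(\lambda+1)/\nu$.

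For fixed $A$, the conditional probability that the left side of (13) lies in $[-A/\nu,A/\nu]$ is therefore at most $C(A/j!+1/\nu)$, which tends to $0$. This holds on an event of probability at least $\delta/4$, and so contradicts (13). ∎

## 5 Unbiased likelihood estimation for the coupled Wright-Fisher diffusion

Consider $d\ge2$ loci, with any positive mutation rates and a fitness potential $A\in C^2([0,1]^d)$:
$$dX^k_t=[\alpha(X^k_t)+\sigma^2(X^k_t)\,\partial_kA(X_t)]\,dt+\sigma(X^k_t)\,dB^k_t .$$
The coupled model of [7, 8] has quadratic $A$. Allowing a general $\nabla A$ is the counterpart of allowing a general $\eta$.

Now $P_x$ and $\mathbb P$ are products of neutral laws and of neutral bridges, and $\mathcal A$ is the neutral generator. The weight is given by
$$
\log W(A)=A(y)-A(x)-\frac12\int_0^t\sum_k\sigma^2(\omega^k_s)(\partial_kA)^2(\omega_s)\,ds+G(A),
$$
where $G(A)=-\int_0^t\mathcal AA(\omega_s)\,ds$. Definition (3), Lemma 3 and (F1) carry over unchanged.

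Suppose that $A_\vartheta$ is continuous in $\vartheta$ in the uniform norm and that the gradients are bounded in $C^\beta$ for some $\beta>1$. By the Arzelà-Ascoli theorem, the integrands above are jointly continuous. The Poisson estimator is then continuous with an integrable supremum, and hence uniformly consistent. Unlike in the scalar case, the exponent cannot be taken below one.

**Theorem 4.** *There are smooth potentials $A_\vartheta$, $\vartheta\in[0,1]$, depending on two loci only, such that $\vartheta\mapsto A_\vartheta$ is continuous into $C^{1+\beta}$ for every $\beta<1$, and the following holds. For all $d\ge2$, all positive mutation rates, $x,y\in(0,1)^d$ and $t>0$, every properly weighted estimator satisfies*
$$\limsup_N\,\sup_{m\ge1}|L_N(1/m)|=\infty\quad\text{a.s.}$$

*Proof.* For $j\ge2$, divide $[\frac14,\frac34]^2$ into $(2h)^{-2}$ squares $b$ of side $h=2^{-j}$. Let $\psi_b$ be the copy, rescaled to $b$, of a fixed nonzero smooth bump supported in the open unit square. For signs $s_b=\pm1$ put
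$$A_{j,s}(z)=j^2h^2\sum_bs_b\psi_b(z^1,z^2).$$
Then $\|A_{j,s}\|_{C^{1+\beta}}=O(j^2h^{1-\beta})\to0$. List these functions in order of increasing $j$ as $A_1,A_{1/2},A_{1/3},\dots$, interpolate linearly, and set $A_0=0$.

The $C^1$ norms are bounded, so $W\ge ce^{G}\ge cG$ on this family. By Lemma 3, it suffices to prove that $\mathbb E\max_sG(A_{j,s})\to\infty$.

Under $P_x$, $Y(A)=A(X_{t/2})-A(x)+G_{[0,t/2]}(A)$ is the terminal value of a martingale with bracket $\int_0^{t/2}\sum_k\sigma^2(\partial_kA)^2\,ds$. Splitting a bridge into halves and using (F1) therefore bounds the mean of $|G(A)|$ by $C\|A\|_{C^1}$, uniformly in its endpoints.

Apply this bound to the bridge on $[t/2,t]$, conditionally on $\mathcal F_{t/2}$, with $s$ chosen to maximize $G_{[0,t/2]}(A_{j,s})$. That maximum is nonnegative, so (F1) gives
$$
\mathbb E\max_sG(A_{j,s})\ge c\,E_x\max_sG_{[0,t/2]}(A_{j,s})-C\ge c\,j^2h^2\sum_bE_x|Y(\psi_b)|-C. \tag{14}
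$$

At times in $[t/4,t/2]$, the density of $(X^1,X^2)$ is bounded below on $[\frac14,\frac34]^2$. Moreover, $\int|\nabla\psi_b|^2$ does not depend on $h$ in two dimensions. Thus $E_xY(\psi_b)^2\ge c$.

For the fourth moment, we use that the scalar neutral density at time $r\le t$ is at most $Cr^{-1/2}$ on $[\frac14,\frac34]$, for every starting point. Indeed, it is a mixture of $\operatorname{Beta}(\theta_a+l,\theta_A+M-l)$ densities, where the number $M$ of ancestral lineages has mean at most $C/r$ [9, 11]. By Stirling's formula, each of these densities is at most $C\sqrt{M+1}$ on that interval.

From any starting point, the expected time that the first two coordinates spend in $b$ is therefore at most
$$\int_0^t\min(1,Ch^2/r)\,dr\le Cjh^2 .$$
By the Markov property, the second moment of this time is at most $Cj^2h^4$. Since $|\nabla\psi_b|\le C/h$, the Burkholder-Davis-Gundy inequality gives $E_xY(\psi_b)^4\le Cj^2$. By Hölder's inequality,
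$$E_x|Y(\psi_b)|\ge\frac{(E_xY(\psi_b)^2)^{3/2}}{(E_xY(\psi_b)^4)^{1/2}}\ge\frac cj .$$
The right side of (14) is thus at least $cj-C$, which tends to infinity. ∎

## 6 Conclusion

For scalar Wright-Fisher diffusions with mutation rates in $(0,1)$, the Gaussian condition (G) decides whether a parameter-free path can be reweighted into a continuous, uniformly consistent likelihood estimator. The condition does not depend on the data or the sampling interval. On the Hölder scale, consistency needs more than half a derivative. A full derivative is the threshold for finite variance with a finite expected number of bridge points, and for consistency with two or more loci.

The estimator (8) proves that the bound is attained, but it can be negative and its tuning depends on the family. We count bridge points rather than running time, and we give no rate of convergence. The exact criterion remains open when a mutation rate is at least one, and in the coupled case.

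## References

1. Altmeyer, R.: Approximation of occupation time functionals. Bernoulli 27 (2021)
2. Bally, V., Kohatsu-Higa, A.: A probabilistic interpretation of the parametrix method. Ann. Appl. Probab. 25 (2015)
3. Beskos, A., Papaspiliopoulos, O., Roberts, G.O.: Monte Carlo maximum likelihood estimation for discretely observed diffusion processes. Ann. Statist. 37 (2009)
4. Beskos, A., Papaspiliopoulos, O., Roberts, G.O., Fearnhead, P.: Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. J. R. Stat. Soc. B 68 (2006)
5. Diehl, J., Friz, P., Mai, H.: Pathwise stability of likelihood estimators for diffusions via rough paths. arXiv:1311.1061
6. Fearnhead, P., Łatuszyński, K., Roberts, G.O., Sermaidis, G.: Continuous-time importance sampling: Monte Carlo methods which avoid time-discretisation error. arXiv:1712.06201
7. García-Pareja, C., Hult, H., Koski, T.: Exact simulation of coupled Wright-Fisher diffusions. Adv. Appl. Probab. 53 (2021)
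8. García-Pareja, C., Nobile, F.: Unbiased likelihood estimation of Wright-Fisher diffusion processes. arXiv:2303.05390
9. Griffiths, R.C., Spanò, D.: Diffusion processes and coalescent trees. In: Probability and Mathematical Genetics. Cambridge University Press (2010)
10. Itô, K., McKean, H.P.: Diffusion Processes and Their Sample Paths. Springer (1965)
11. Jenkins, P.A., Spanò, D.: Exact simulation of the Wright-Fisher diffusion. Ann. Appl. Probab. 27 (2017)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
13. Liu, J.S.: Monte Carlo Strategies in Scientific Computing. Springer (2001)
14. Marcus, M.B., Rosen, J.: Sample path properties of the local times of strongly symmetric Markov processes via Gaussian processes. Ann. Probab. 20 (1992)
15. McLeish, D.: A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl. 17 (2011)
16. Müller-Gronbach, T., Yaroslavtseva, L.: Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. Ann. Appl. Probab. 33 (2023)
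17. Papaspiliopoulos, O., Roberts, G.O., Taylor, K.B.: Exact sampling of diffusions with a discontinuity in the drift. Adv. Appl. Probab. 48A (2016)
18. Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)
19. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. 63 (2015)
20. Sant, J., Jenkins, P.A., Koskela, J., Spanò, D.: Bayesian inference from time series of allele frequency data using exact simulation techniques. arXiv:2502.12279
21. Sant, J., Jenkins, P.A., Ruggiero, M.: A tractable transition function for the Wright-Fisher diffusion with selection via gamma duality. arXiv:2611.08623
22. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer (2014)
23. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
24. van der Vaart, A.W., van Zanten, H.: Donsker theorems for diffusions: necessary and sufficient conditions. Ann. Probab. 33 (2005)
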